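# Retraining after validation for regularization operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a regularization parameter has been chosen by validation, the estimator is usually trained again on all the examples. The adaptation theorem of Caponnetto and Yao does not cover this step. We prove that retraining is safe for regularized least-squares, Landweber iteration and related methods, for every bounded kernel and every distribution with bounded outputs, provided the grid of parameters stops slightly above $1/n$. The estimator retrained after $J$-fold cross-validation satisfies an oracle inequality with the sharp constant $J/(J-1)$ and adapts to the minimax rates. Restrictions on both the method and the grid are needed. Retraining makes truncated SVD inconsistent on an input space of four points, and on a grid reaching $n^{-2}$ it makes every regularization method miss the minimax rate by a power of $n$.

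## 1. Introduction

Caponnetto and Yao [5] proved that regularization methods tuned on a validation set are universally consistent and adapt to the minimax rates of [4]. Their final estimator uses the validation examples only to choose the parameter. We ask whether the same conclusions hold when the chosen parameter is used to train again on the whole learning set, as is done in practice. The usual argument does not apply, because the retrained estimator has never been tested on independent data.

General oracle inequalities for cross-validation concern the estimators trained on subsamples [22]. Lecué and Mitchell [14] observed that retraining requires some form of stability. It has been analyzed for regressograms and projection density estimators [1, 2], for the Lasso [7], and for ridge regression in random matrix models [17]. The distinction between the two estimators is also noted in [10]. For kernel methods one could appeal to the exact error formulas of [15, 19], but these assume regularity or concentration of the eigenfunctions. Under the assumptions of [5] the available results, such as [16], are upper bounds for a given parameter, and they do not control the parameter that validation selects. We know of no earlier result on retraining in that generality.

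In Section 2 we study a fixed regularization parameter. Theorem 1 determines the error from above and from below, with no assumption on eigenvalues, eigenfunctions or the shape of the noise.

In Section 3 we turn to retraining. Theorem 2 gives the oracle inequality, and its corollaries give consistency, adaptation and sharpness of the constant. Theorems 3 and 4 describe two ways in which retraining fails.

Sections 4 and 5 contain the proofs of the theorems.

## 2. A fixed regularization parameter.

We work in the supervised setting. Examples $(x,y)$ are drawn i.i.d. from a probability measure $\rho$, with $|y|\le M$ and regression function $f_\rho$. The kernel $K$ is measurable, satisfies $K(x,x)\le1$, and has a separable RKHS $\mathcal H$. We write $\|\cdot\|$ for the norm of $\mathcal H$ and $\|\cdot\|_\rho$ for that of $\mathcal L^2(X,\rho_X)$. We set $T=\mathbb E[K_x\otimes K_x]$, so that $\|f\|_\rho=\|T^{1/2}f\|$. A training set $\mathbf z$ of size $m$ defines, for $\lambda\in(0,1]$,

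$$f_{\mathbf z,\lambda}=G_\lambda(T_{\mathbf x})g_{\mathbf z},\qquad T_{\mathbf x}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i},\qquad g_{\mathbf z}=\frac1m\sum_{i=1}^my_iK_{x_i}.$$

We use the constants of [5]. With suprema over $\lambda\in(0,1]$, $\sigma\in[0,1]$ and $q\in[0,r]$,

$$A=\sup\,|(\sigma+\lambda)G_\lambda(\sigma)|,\qquad B_r=\sup\,|1-\sigma G_\lambda(\sigma)|(\sigma/\lambda)^q,$$

$$C_r=\|L_K^{-r}f_\rho\|_\rho,\qquad D_s^2=1\vee\sup\,\lambda^s\mathcal N(\lambda).$$

Here $L_K$ is the integral operator of $K$, $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$, $s\in(0,1]$, and $C_r=\infty$ when $f_\rho\notin\operatorname{Im}L_K^r$.

We call a method *Tikhonov-like* if, in the variable $v=\sqrt{1+\sigma/\lambda}$, it has the form

$$(\sigma+\lambda)G_\lambda(\sigma)=F_\lambda(v)=1+v^{-2}P_\lambda(v),\tag{1}$$

where $P_\lambda$ is of class $C^2$ and, for a constant $L$ independent of $\lambda$,

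$$F_\lambda\ge1/L,\qquad |P_\lambda|,\ |P_\lambda'|,\ |P_\lambda''|\le L\qquad\text{on } I_\lambda=[1,\sqrt{1+1/\lambda}\,].\tag{2}$$

A lower bound of this kind also appears in [6]. Since $1-\sigma G_\lambda=(F_\lambda-P_\lambda)/v^2$, these methods have finite $A$ and $B_1$. They include regularized least-squares and its iterates, Landweber iteration, and the $\nu$-methods with $\nu\ge1$ (Proposition 3).

Let $\pi$ denote truncation to $[-2M,2M]$. This is the truncation of [5] with $2M$ as the bound on the outputs; our proof uses the extra margin. Put $f_\lambda=G_\lambda(T)\,\mathbb E[yK_x]$ and

$$E(\mathbf z,\lambda)=\|\pi f_{\mathbf z,\lambda}-f_\rho\|_\rho,\qquad V(\lambda)=\mathbb E\big\|(y-f_\rho(x))\,G_\lambda(T)K_x\big\|_\rho^2,$$

$$R_m(\lambda)^2=\|\pi f_\lambda-f_\rho\|_\rho^2+\frac{V(\lambda)}m.\tag{3}$$

Remainders are expressed through

$$\mathcal A(\gamma)=\inf_{f\in\mathcal H}\big\{\|f-f_\rho\|_\rho^2+\gamma\|f\|^2\big\},\qquad \Delta(\gamma)^2=\mathcal A(\gamma)+M^2\gamma.$$

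**Theorem 1.** *Let the method be Tikhonov-like. There are constants $C_0$ and $C$, depending only on $L$, with the following property. Let $m\ge3$, $t\ge\log m$ and $C_0t/m\le\lambda\le1$. Then, with probability at least $1-e^{-t}$,*

$$\big|E(\mathbf z,\lambda)-R_m(\lambda)\big|\le C\sqrt{\frac t{m\lambda}}\;R_m(\lambda)+C\Delta(t/m).$$

Related upper bounds for ridge regression are in [11]. For retraining it is essential that the bound is two-sided, and that its remainder does not contain $\mathcal N(\lambda)/m$. Validation may select a very small $\lambda$, at which that quantity is much larger than the actual error.

The proof is given in Section 4.

## 3. Retraining.

Let the learning set $\mathbf z^{\rm tot}$ consist of $n\ge6$ examples, divided into $J\ge2$ folds $\mathbf z_1^{\rm v},\dots,\mathbf z_J^{\rm v}$ of equal size $m^{\rm v}=n/J$. Let $\mathbf z_j$ be the complement of the $j$-th fold, of size $m=n-m^{\rm v}$. Fix $J'\in\{1,\dots,J\}$ and a finite grid $\Lambda\subset(0,1]$ with smallest element $\lambda_0$. Breaking ties arbitrarily, choose

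$$\hat\lambda\in\operatorname*{argmin}_{\lambda\in\Lambda}\ \sum_{j=1}^{J'}\ \sum_{(x,y)\in\mathbf z_j^{\rm v}}\big(\pi f_{\mathbf z_j,\lambda}(x)-y\big)^2.\tag{4}$$

The case $J'=1$ is the rule of [5], and $J'=J$ is $J$-fold cross-validation. The estimator studied in [5] is $\pi f_{\mathbf z_1,\hat\lambda}$. The *retrained estimator* is

$$\hat f=\pi f_{\mathbf z^{\rm tot},\hat\lambda}.$$

**Theorem 2.** *Let the method be Tikhonov-like. For $\delta\in(0,1)$ set*

$$t=\log\frac{4n|\Lambda|}\delta,\qquad\eta=\sqrt{\frac t{n\lambda_0}},\qquad \Delta_*=\Delta(t/n)+M\sqrt{\frac t{m^{\rm v}}}.$$

*There is a constant $C$, depending only on $L$, such that if $\eta\le1/C$, then with probability at least $1-\delta$,*

$$E(\mathbf z^{\rm tot},\lambda)\le(1+C\eta)\,E(\mathbf z_j,\lambda)+C\Delta(t/n)\qquad\text{for all }\lambda\in\Lambda,\ j\le J,\tag{5}$$

$$\|\hat f-f_\rho\|_\rho\le(1+C\eta)\min_{\lambda\in\Lambda}R_m(\lambda)+C\Delta_*,\tag{6}$$

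$$\|\hat f-f_\rho\|_\rho\le(1+C\eta)\sqrt{\frac J{J-1}}\ \min_{\lambda\in\Lambda}E(\mathbf z^{\rm tot},\lambda)+C\Delta_*.\tag{7}$$

Inequality (5) shows that, to first order, retraining does no harm after any data-dependent choice from the grid. Inequality (7) compares $\hat f$ with the best estimator on the grid trained on all $n$ examples.

In the three corollaries the method is Tikhonov-like, $Q>1$ is fixed, and the grid is

$$\Lambda_n=\{1,Q^{-1},Q^{-2},\dots\}\cap\big[\,n^{-1}\log^2n,\ 1\,\big].\tag{8}$$

We apply Theorem 2 with $\delta=n^{-2}$, so that $t=O(\log n)$ and $\eta\to0$.

**Corollary 1.** *If $f_\rho$ lies in the closure of $\mathcal H$ in $\mathcal L^2(X,\rho_X)$ and $m^{\rm v}/\log n\to\infty$, then $\|\hat f-f_\rho\|_\rho\to0$ almost surely.*

*Proof.* The assumptions give $\Delta_*\to0$. Since $B_1<\infty$, dominated convergence gives $\|f_\lambda-f_\rho\|_\rho\to0$ as $\lambda\to0$. Also

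$$V(\lambda)\le A^2M^2\mathcal N(\lambda)\le A^2M^2/\lambda.\tag{9}$$

Take $\lambda\asymp n^{-1/2}$ in (6) and apply the Borel–Cantelli lemma. □

**Corollary 2.** *Let $B_r$, $C_r$ and $D_s$ be finite, with $2r+s>1$, and let $J\le2\log n$. If $n$ exceeds a constant depending only on $r,s,Q,L$, then with probability at least $1-n^{-2}$,*

$$\|\hat f-f_\rho\|_\rho\le2\,(Q^rB_rC_r+AMD_s)\ n^{-\frac r{2r+s}}.$$

*Proof.* By (9), $R_m(\lambda)\le B_rC_r\lambda^r+AMD_s\sqrt{2\lambda^{-s}/n}$. Put $\lambda_*=n^{-1/(2r+s)}$. For large $n$ the grid meets $[\lambda_*,Q\lambda_*]$, and we use such a point in (6). The source condition gives $\mathcal A(\gamma)\le C_r^2\gamma^{2r\wedge1}$. Since $r\wedge\frac12>r/(2r+s)$, the term $\Delta_*$ is of smaller order. □

The last corollary shows that the constant in (7) is optimal. That a fixed number of folds costs a constant factor is known for regressograms [1].

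**Corollary 3.** *Fix $J$ and $\epsilon\in(0,1/2)$. There is a sequence of problems for which, with probability tending to one, $\Delta_*=o(\min_\lambda E(\mathbf z^{\rm tot},\lambda))$ and*

$$\|\hat f-f_\rho\|_\rho^2\ge(1-2\epsilon)\frac J{J-1}\min_{\lambda\in\Lambda_n}E(\mathbf z^{\rm tot},\lambda)^2.$$

*Proof.* Let $d=\lceil n^{1/8}\rceil$, $\sigma_1=n^{-1/4}$, $\sigma_2=n^{-1/2}$ and $a^2=(1-\epsilon)d/m$. Use the linear kernel and orthonormal vectors $e_0,\dots,e_d$. For $i\ge1$, give the point $\sqrt{2d\sigma_1}\,e_i$ mass $1/(2d)$ and a uniform random sign as output. Give $\sqrt{2\sigma_2}\,e_0$ mass $1/2$ and output $\sqrt2a$. Then $\Delta_*^2=o(d/n)$ and, for $l\in\{m,n\}$,

$$R_l(\lambda)^2=a^2\big(1-\sigma_2G_\lambda(\sigma_2)\big)^2+\frac dl\big(\sigma_1G_\lambda(\sigma_1)\big)^2.$$

Let $\bar\lambda=\sqrt{\sigma_1\sigma_2}$. The first term is $(1+o(1))a^2$ uniformly for $\lambda\ge\bar\lambda$. The second is $(1+o(1))d/l$ uniformly for $\lambda\le\bar\lambda$. Moreover $R_m(1)^2\sim a^2$ and $R_n(\lambda_0)^2\sim d/n$.

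Inequality (19), from the proof of Theorem 2, now forces $\hat\lambda>\bar\lambda$. By Theorem 1, the squared error of $\hat f$ is then at least $(1-o(1))a^2$, while the smallest squared error on the grid is of order $d/n$ and at most $(1+o(1))d/n$. □

We now turn to the failures. Truncated SVD, or principal component regression, is given by $G_\lambda(\sigma)=\sigma^{-1}\mathbf 1\{\sigma\ge\lambda\}$. All its constants $B_r$ are finite, and under suitable assumptions on the design its optimally tuned version dominates every monotone filter in rate [12]. Nevertheless it cannot be retrained safely.

**Theorem 3.** *Fix $J\ge2$ and $J'\le J$, and use the linear kernel on $\mathbb R^3$. In each of the following cases there is a fixed, finitely supported $\rho$, with $f_\rho\in\mathcal H$, such that*

$$\liminf_{n\to\infty}\ \mathbb P\big[\|\hat f-f_\rho\|_\rho\ge1/2\big]>0.$$

*i) The threshold of truncated SVD is chosen by (4) from $\{1,Q^{-1},\dots,Q^{-l_n}\}$, where $Q>1$ is fixed and $l_n\to\infty$.*

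*ii) The number of retained components is chosen by the same criterion.*

The second failure affects every method, including regularized least-squares.

**Theorem 4.** *Let $A$ and $B_{\bar r}$ be finite for some $\bar r>0$. Fix $J\ge2$, $J'\le J$ and $s\in(0,1]$. There is $c>0$ such that the following holds for all large $n$ and every grid for which*

$$d=\Big\lfloor c\,\min\Big\{n,\ \frac1{n\lambda_0},\ \lambda_0^{-\frac s{1+s}}\Big\}\Big\rfloor\ge1.$$

*There is a problem with a finite input space, $M=1$, $f_\rho=0$ and $D_s=1$ for which, with probability at least $c$,*

$$\max_{j\le J}E(\mathbf z_j,\hat\lambda)^2\le\frac{4(J+1)}n\qquad\text{and}\qquad\|\hat f-f_\rho\|_\rho^2\ge\frac d{32n}.$$

The minimax rate corresponds to $d\asymp n^{s/(2r+s)}$. The grid in condition (21) of [5] has $\lambda_0\le m^{-2}$, which gives $d\gtrsim n^{2s/(1+s)}\ge n^s$. On that grid, retraining loses a power of $n$ for every pair $(r,s)$ with $2r+s>1$. For $s=1$ the worst-case error does not even tend to zero.

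More generally, if $\lambda_0=n^{-1-\beta}$ with any $\beta>0$, a power of $n$ is lost for $r\ge1/2$ and $s\le\beta$. Thus the exponent at the lower end of the grid (8) cannot be improved.

We do not claim that (2) is necessary for safe retraining. Theorem 2 also needs folds of growing size, so it does not cover leave-one-out validation.

## 4. Proofs of Theorems 1 and 2

In this section $C$ denotes a constant that depends at most on $L$ and may change from line to line.

**4.1.** We first collect three known probabilistic results.

**Proposition 1.** *The following statements hold with an absolute constant $C$.*

*i) Let $Z_i$ be finitely many independent centered vectors in a separable Hilbert space, with $\|Z_i\|\le B$. Put $\Sigma^2=\sum_i\mathbb E\|Z_i\|^2$ and $\Sigma_*^2=\sup_{\|u\|\le1}\sum_i\mathbb E\langle Z_i,u\rangle^2$. For $t\ge1$ and $\theta\in(0,1]$, with probability at least $1-e^{-t}$,*

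$$\Big|\,\big\|\textstyle\sum_iZ_i\big\|-\Sigma\,\Big|\le\theta\Sigma+C\big(\Sigma_*\sqrt t+Bt/\theta\big).\tag{10}$$

*In particular, with the same probability,*

$$\big\|\textstyle\sum_iZ_i\big\|\le C(\Sigma\sqrt t+Bt).\tag{11}$$

*ii) If $m\ge3$, $t\ge\log m$ and $\lambda\ge Ct/m$, then with probability at least $1-e^{-t}$,*

$$\tfrac12(T+\lambda)\preceq T_{\mathbf x}+\lambda\preceq2(T+\lambda).\tag{12}$$

*iii) Let $(x_i')$ be an independent copy of $(x_i)$, and let the functions $h_{ij}$ take values in a separable Banach space. For every $u>0$,*

$$\mathbb P\Big[\big\|\textstyle\sum_{i\ne j}h_{ij}(x_i,x_j)\big\|\ge u\Big]\le C\,\mathbb P\Big[C\big\|\textstyle\sum_{i\ne j}h_{ij}(x_i,x_j')\big\|\ge u\Big].$$

*Proof.* Part *i)* follows from Talagrand's inequality in the two-sided form of [13]. It bounds the deviation of the norm from its mean by $C\sqrt{(\Sigma_*^2+B\Sigma)t}+CBt$. Integrating this tail bound allows the mean to be replaced by $\Sigma$, and Young's inequality gives (10). Part *ii)* is the standard consequence of Bernstein's inequality for operators [18]; see also the proof of Lemma 3.6 in [20]. Part *iii)* is Theorem 1 of [8]. □

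The next proposition reduces a difference of filters to expressions linear in the perturbation. Using a Sobolev embedding for this purpose goes back to Birman and Solomyak [3]. We write $\Phi[v,w]=(\Phi(v)-\Phi(w))/(v-w)$, extended by continuity.

**Proposition 2.** *Let $\Phi\in C^2(I_\lambda)$ satisfy $|\Phi|,|\Phi'|,|\Phi''|\le C$, and put $H(\sigma)=\Phi(v)/(\sigma+\lambda)$. There are a measure space $\Omega$ and real functions $\beta_\omega$ on $[0,1]$, $\omega\in\Omega$, with*

$$\sup_\sigma\int_\Omega\beta_\omega(\sigma)^2d\omega\le C,\tag{13}$$

*such that, for every finite-rank operator $0\preceq S\preceq1$ and every $g\in\mathcal H$,*

$$\big\|(S+\lambda)^{1/2}(H(S)-H(T))g\big\|^2\le\frac1\lambda\int_\Omega\big\|(S-T)\beta_\omega(T)(T+\lambda)^{-1}g\big\|^2d\omega.\tag{14}$$

*Proof.* Let $v=\sqrt{1+a/\lambda}$ and $w=\sqrt{1+b/\lambda}$. A direct computation gives

$$\sqrt{a+\lambda}\ H[a,b]=\frac{\Xi(v,b)}{\sqrt\lambda\,(b+\lambda)},\qquad\Xi(v,b)=-\frac{\Phi(v)}v+\frac v{v+w}\,\Phi[v,w].$$

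The assumptions imply $|\Xi|+|\partial_v\Xi|\le C/v+C/(1+|v-w|)$. Hence $\int_{I_\lambda}(\Xi^2+(\partial_v\Xi)^2)\,dv\le C$, uniformly in $b$.

Let $(\psi_l)$ be an orthonormal eigenbasis of $S$, with eigenvalues $a_l$, and put $v_l=\sqrt{1+a_l/\lambda}$. We have

$$\langle\psi_l,(H(S)-H(T))g\rangle=\langle\psi_l,(S-T)H[a_l,T]g\rangle.$$

The left side of (14) therefore equals $\lambda^{-1}\sum_l\varphi_l(v_l)^2$, where

$$\varphi_l(v)=\langle\psi_l,(S-T)\,\Xi(v,T)(T+\lambda)^{-1}g\rangle.$$

Since $I_\lambda$ has length at least $\sqrt2-1$, we have $\varphi_l(v_l)^2\le C\int_{I_\lambda}(\varphi_l^2+\varphi_l'^2)$. Summing over $l$ proves (14). The space $\Omega$ consists of two copies of $I_\lambda$, on which $\beta$ is a constant multiple of $\Xi$ and of $\partial_v\Xi$, respectively. □

**Proof of Theorem 1.** Put $\gamma=t/m$ and $\eta=\sqrt{\gamma/\lambda}\le C_0^{-1/2}$. We abbreviate

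$$S=T_{\mathbf x},\quad K_i=K_{x_i},\quad S_i=S-\tfrac1mK_i\otimes K_i,\quad\Gamma=(T+\lambda)^{-1},$$

and drop $\lambda$ from $G$, $F$, $P$, $V$ and $R_m$. Let $\varepsilon_i=y_i-f_\rho(x_i)$. Let $\tau(x)^2\le M^2$ be the conditional variance of the output, and $\tau_i=\tau(x_i)$.

We shall discard a bounded number of events, each of probability at most $Ce^{-t}$. Replacing $t$ by a constant multiple then gives the stated probability, because $\Delta(C\gamma)^2\le C\Delta(\gamma)^2$.

We assume (12). For $C_0\ge3$ it also gives $T+\lambda\preceq3(S_i+\lambda)$ for every $i$. By taking a disjoint union of measure spaces, we fix one family $\beta_\omega$ that satisfies Proposition 2 for both $\Phi=F$ and $\Phi=P$. We add to it an atom of mass one on which $\beta_\omega=1$.

Write $f_{\mathbf z,\lambda}=u+\xi$, where

$$u=\frac1m\sum_if_\rho(x_i)G(S)K_i,\qquad\xi=\frac1m\sum_i\varepsilon_iG(S)K_i.$$

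We compare $u$ with $f_\lambda$, and $\xi$ with $\bar\xi=\frac1m\sum_i\varepsilon_iG(T)K_i$.

*Step 1: Estimate of $u-f_\lambda$.* The function $f_0=\Gamma\,\mathbb E[yK_x]$ attains the infimum $\mathcal A(\lambda)$, and

$$\chi=\frac1m\sum_i(f_\rho-f_0)(x_i)K_i-\lambda f_0$$

is centered. Let $H(\sigma)=P(v)/(\sigma+\lambda)$, so that $(\sigma+\lambda)G(\sigma)=1+\lambda H(\sigma)$. Since $\frac1m\sum_if_\rho(x_i)K_i=(S+\lambda)f_0+\chi$,

$$u-f_\lambda=G(S)\chi+(H(S)-H(T))\lambda f_0.$$

Put $f_1=\lambda\Gamma f_0$. By (12) and (14),

$$\|u-f_\lambda\|_\rho^2\le\frac C\lambda\Big(\|\chi\|^2+\int\|(S-T)\beta_\omega(T)f_1\|^2d\omega\Big).$$

By (11), $\|\chi\|^2\le C\gamma\|f_\rho-f_0\|_\rho^2+C\gamma^2(M+\|f_0\|)^2$. By (13) and (11), applied in $L^2(\Omega;\mathcal H)$, the integral is at most $C\gamma\|f_1\|_\rho^2+C\gamma^2\|f_1\|^2\le C\gamma\lambda\|f_0\|^2$. Since $\gamma\le\lambda$, we obtain

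$$\|u-f_\lambda\|_\rho^2\le C\frac\gamma\lambda\mathcal A(\lambda)+CM^2\gamma\le C\Delta(\gamma)^2.\tag{15}$$

*Step 2: Estimate of the response to one output.* Define

$$a_i=\|\Gamma K_i\|_\rho,\qquad e_i^2=\frac1\lambda\int\|(S_i-T)\beta_\omega(T)\Gamma K_i\|^2d\omega.$$

We claim that

$$\|(G(S)-G(T))K_i\|_\rho\le C\Big(e_i+\frac{a_i}{m\lambda}\Big).\tag{16}$$

By (14), $\|(G(S_i)-G(T))K_i\|_\rho\le\sqrt3\,e_i$. It remains to compare $S$ with $S_i$.

Let $h_i=(S_i+\lambda)^{-1}K_i$. The resolvent identity and the atom $\beta_\omega=1$ give $\|(S_i+\lambda)^{1/2}(h_i-\Gamma K_i)\|\le e_i$. Using also

$$S_ih_i=S_i(h_i-\Gamma K_i)+(S_i-T)\Gamma K_i+T\Gamma K_i,$$

we find

$$\|h_i\|_\rho+\|(S_i+\lambda)^{-1/2}S_ih_i\|\le C(a_i+e_i).\tag{17}$$

For an eigenpair $(b_l,\psi_l)$ of $S$ we have $(b_l-S_i)\psi_l=\psi_l(x_i)K_i/m$. Expanding $K_i$ in this eigenbasis gives

$$(G(S)-G(S_i))K_i=\frac1{m\lambda}\sum_l\psi_l(x_i)^2\,q_{b_l}(S_i)h_i,$$

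where, with $v$ and $w$ as in the proof of Proposition 2,

$$q_b(a)=\lambda(a+\lambda)G[a,b]=\frac{F[v,w]}{v+w}-\frac{F(w)}{w^2}.$$

This function is bounded and Lipschitz in $v$, uniformly in $b$. Hence

$$|q_b(a)-q_b(0)|\le C\min\{1,v-1\}\le\frac{Ca}{a+\lambda}.$$

Treating $q_b(0)$ and $q_b-q_b(0)$ separately, (17) yields $\|q_b(S_i)h_i\|_\rho\le C(a_i+e_i)$. Since $\sum_l\psi_l(x_i)^2\le1$, this proves (16).

*Step 3: Estimate of $\xi-\bar\xi$.* The variables $\tau_i^2a_i^2$ lie in $[0,M^2/\lambda]$. Their mean is at most $L^2V$, because $F\ge1/L$. This is the only use of that lower bound. By (11),

$$\frac1m\sum_i\tau_i^2a_i^2\le C(V+M^2).\tag{18}$$

Let $h_{ij}(x,x')\in L^2(\Omega;\mathcal H)^m$ have $i$-th component

$$\omega\mapsto\tau(x)\,(K_{x'}\otimes K_{x'}-T)\,\beta_\omega(T)\Gamma K_x$$

and all other components zero. Put $U=\sum_{i\ne j}h_{ij}(x_i,x_j)$. From $m(S_i-T)=\sum_{j\ne i}(K_j\otimes K_j-T)-T$ we get

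$$\sum_i\tau_i^2e_i^2\le\frac C{m^2\lambda}\Big(\|U\|^2+\sum_i\tau_i^2a_i^2\Big).$$

To bound $U$, condition on inputs $(x_i)$ that satisfy (12) and (18), and consider the independent vectors $Z_j=\sum_{i\ne j}h_{ij}(x_i,x_j')$. Each is the centered version of a vector whose squared norm is at most

$$\sum_i\tau_i^2\int\langle K_{x_j'},\beta_\omega(T)\Gamma K_i\rangle^2d\omega.$$

By (13) and (18), this quantity has conditional mean at most $Cm(V+M^2)$. By (12) and (13), it never exceeds

$$M^2m\int\|S^{1/2}\beta_\omega(T)\Gamma K_{x_j'}\|^2d\omega\le CM^2m/\lambda.$$

Since $t\le m\lambda$, inequality (11) gives $\|\sum_jZ_j\|^2\le Ctm^2(V+M^2)$. This threshold is deterministic. Removing the conditioning and applying Proposition 1 *iii)*, we get the same bound for $\|U\|^2$, with a larger constant.

Let $D=G(S)-G(T)$. Combining these estimates with (16),

$$\frac1{m^2}\sum_i\tau_i^2\|DK_i\|_\rho^2\le C\eta^2\,\frac{V+M^2}m.$$

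Now apply (10) with $\theta=1$, conditionally on the inputs, to $\xi-\bar\xi=\frac1m\sum_i\varepsilon_iDK_i$ in $\mathcal L^2(X,\rho_X)$. The last display bounds $\Sigma^2$, and (12) gives

$$\Sigma_*^2\le\frac{M^2}m\|T^{1/2}DS^{1/2}\|^2\le\frac{CM^2}m,\qquad B\le\frac{CM}{m\sqrt\lambda}.$$

Therefore $\|\xi-\bar\xi\|_\rho\le C\eta\sqrt{V/m}+CM\sqrt\gamma$. Together with (15),

$$\|f_{\mathbf z,\lambda}-f_\lambda-\bar\xi\|_\rho\le C\eta R_m+C\Delta(\gamma).$$

*Step 4: Estimate of the effect of truncation.* For fixed $x$, the variable $\bar\xi(x)$ has variance at most $CM^2/(m\lambda)$, and its summands are bounded by $CM/(m\lambda)$. By (11),

$$\mathbb P\big[|\bar\xi(x)|>C_1M\eta\big]\le e^{-4t}$$

for some $C_1$ depending only on $L$. Let $\xi'=\bar\xi\,\mathbf 1\{|\bar\xi|\le C_1M\eta\}$. Since $|\bar\xi(x)|\le CMm$ always, and $t\ge\log m$,

$$\mathbb E\|\bar\xi-\xi'\|_\rho^2\le CM^2m^2e^{-4t}\le CM^2e^{-t}/m.$$

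By Markov's inequality we may assume $\|\bar\xi-\xi'\|_\rho^2\le CM^2/m$.

Choose $C_0$ so large that $C_1\eta\le1/2$. Where $|f_\lambda|\le3M/2$, we have $\pi(f_\lambda+\xi')=\pi f_\lambda+\xi'$. Elsewhere $|\pi f_\lambda-f_\rho|\ge M/2$, and so

$$|\pi(f_\lambda+\xi')-\pi f_\lambda-\xi'|\le|\xi'|\le2C_1\eta\,|\pi f_\lambda-f_\rho|.$$

As $\pi$ is a contraction, Step 3 now gives

$$\|\pi f_{\mathbf z,\lambda}-\pi f_\lambda-\bar\xi\|_\rho\le C\eta R_m+C\Delta(\gamma).$$

*Step 5: Estimate of the leading term.* Let $b=\pi f_\lambda-f_\rho$. The sum $\bar\xi$ has $\Sigma^2=V/m$, $\Sigma_*^2\le CM^2/m$ and $B\le CM/(m\sqrt\lambda)$. Apply (10) to $\bar\xi$ with $\theta=\eta$, and apply (11) to $\langle b,\bar\xi\rangle_\rho$. With $\epsilon=\eta\sqrt{V/m}+CM\sqrt\gamma$, this gives

$$\big|\|\bar\xi\|_\rho-\sqrt{V/m}\big|\le\epsilon,\qquad|\langle b,\bar\xi\rangle_\rho|\le\epsilon\|b\|_\rho.$$

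Thus $\|b+\bar\xi\|_\rho$ is within $2\epsilon$ of $(\|b\|_\rho^2+\|\bar\xi\|_\rho^2)^{1/2}$, which is within $\epsilon$ of $R_m$. Combining this with Step 4 completes the proof. □

**4.2. Proof of Theorem 2.** Apply Theorem 1 to $\mathbf z^{\rm tot}$ and to each $\mathbf z_j$, for every $\lambda\in\Lambda$. Since $m\ge n/2$, with $\Delta=\Delta(t/n)$ we get

$$|E(\mathbf z^{\rm tot},\lambda)-R_n(\lambda)|\le C\eta R_n(\lambda)+C\Delta,\qquad|E(\mathbf z_j,\lambda)-R_m(\lambda)|\le C\eta R_m(\lambda)+C\Delta.$$

By (3), $R_n\le R_m\le\sqrt{J/(J-1)}\,R_n$. The first of these inequalities gives (5).

Let $W_j(\lambda)$ be the average of $(\pi f_{\mathbf z_j,\lambda}(x)-y)^2-(f_\rho(x)-y)^2$ over the $j$-th fold. Conditionally on $\mathbf z_j$, the summands are independent and bounded by $CM^2$. They have mean $E(\mathbf z_j,\lambda)^2$ and variance at most $CM^2E(\mathbf z_j,\lambda)^2$. As in [5], Bernstein's inequality gives, with $\epsilon=CM\sqrt{t/m^{\rm v}}$,

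$$(E(\mathbf z_j,\lambda)-\epsilon)^2-2\epsilon^2\le W_j(\lambda)\le(E(\mathbf z_j,\lambda)+\epsilon)^2.$$

All these bounds hold together with probability at least $1-(2J+1)|\Lambda|e^{-t}\ge1-\delta$.

The parameter $\hat\lambda$ minimizes $\sum_{j\le J'}W_j$. Hence, for every $\lambda\in\Lambda$,

$$\big((1-C\eta)R_m(\hat\lambda)-C\Delta-\epsilon\big)_+^2\le\big((1+C\eta)R_m(\lambda)+C\Delta+\epsilon\big)^2+2\epsilon^2.$$

Taking square roots,

$$R_m(\hat\lambda)\le(1+C\eta)\min_{\lambda\in\Lambda}R_m(\lambda)+C\Delta_*.\tag{19}$$

Since $R_n(\hat\lambda)\le R_m(\hat\lambda)$, this gives (6). Finally, (7) follows from (6), the inequality $R_m\le\sqrt{J/(J-1)}\,R_n$, and the lower bound on $E(\mathbf z^{\rm tot},\lambda)$. □

**4.3.** It remains to check the examples named in Section 2.

**Proposition 3.** *The following methods are Tikhonov-like:*

*i) regularized least-squares, iterated any fixed number $l\ge1$ of times;*

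*ii) Landweber iteration with $N=\lceil1/\lambda\rceil$ unit steps;*

*iii) the $\nu$-method for the interval $[0,2]$, with fixed $\nu\ge1$ and $N=\lceil\lambda^{-1/2}\rceil$ steps.*

*Proof.* Here constants may depend on the method. Write $p(\sigma)=1-\sigma G_\lambda(\sigma)$, so that $P=F-v^2p$.

In case *i)*, $F=\sum_{i=0}^{l-1}v^{-2i}$, and (2) is immediate.

In case *ii)*, $G_\lambda=\sum_{i<N}(1-\sigma)^i$ and $p=(1-\sigma)^N$. For $j\le2$,

$$|G_\lambda^{(j)}|\le\min\{N^{j+1},\,j!\,\sigma^{-j-1}\},\qquad|p^{(j)}|\le CN^je^{-N\sigma}.$$

Thus $|\partial_\sigma^jP|\le C(\sigma+\lambda)^{-j}$, which gives the bounds on $P$. Also $p\le1/(1+N\sigma)$, so $F\ge1$.

In case *iii)*, $p$ is the Jacobi polynomial of degree $N$ with parameters $(2\nu-\frac12,-\frac12)$, evaluated at $1-\sigma$ and normalized by $p(0)=1$. On $[0,2]$ one has $|p|\le C(1+N^2\sigma)^{-\nu}$ and $|G_\lambda|\le CN^2$ [9, Chapter 6]. So $P$ is a polynomial in $\sigma$ of degree at most $N+1$, uniformly bounded on $[0,2]$. Since $N^2\lambda\le4$, Chebyshev's growth bound extends this to $[-\lambda,2]$.

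As a polynomial in $v$, therefore, $P$ has degree at most $2N+2$ and is uniformly bounded for $|v|\le\sqrt{1+2/\lambda}$. Bernstein's inequality for polynomials then bounds its first two derivatives on $I_\lambda$.

For large $N^2\sigma$, the lower bound on $F$ follows from the decay of $p$. For bounded $N^2\sigma$ and large $N$, it follows from the Mehler–Heine formula [21, Theorem 8.1.1], which shows that $G_\lambda/N^2$ converges locally uniformly to a positive function of $N^2\sigma$. For the remaining finitely many $N$, use $p<1$ on $(0,1]$ and $p'(0)<0$ [21, Section 7.32]. □

## 5. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Fix nonzero numbers $\theta_1,\dots,\theta_J$ with sum zero.

*Part i).* Fix a grid value $\mu=Q^{-i}\le1/4$ and a number $\beta>0$ with $\mu/Q<\beta^2<\mu$. With independent uniform signs $\zeta_1,\zeta_2,\varepsilon$, let

$$x=\big(\sqrt{2\mu}\,\zeta_1,\ \sqrt\mu,\ \beta\zeta_2\big),\qquad y=1+\varepsilon.$$

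Then $f_\rho=1\in\mathcal H$. Put $c=\beta^2/(\mu-\beta^2)$.

For any of the sets $\mathbf z_j$ or $\mathbf z^{\rm tot}$, let $s_1,s_2,e$ be the averages of $\zeta_1,\zeta_2,\varepsilon\zeta_2$. The matrix $T_{\mathbf x}$ has the constant diagonal $(2\mu,\mu,\beta^2)$ and off-diagonal entries $O_P(n^{-1/2})$. By second-order perturbation of a simple eigenvalue, its middle eigenvalue is

$$\mu\,(1+cs_2^2-2s_1^2)+O_P(n^{-3/2}).\tag{20}$$

Let $f^{(3)}$ be the least-squares estimator, and let $f^{(2)}$ be its projection on the two leading eigenvectors. Up to $O_P(1/n)$, the coefficients of $f^{(3)}-1$ on $1,\zeta_1,\zeta_2$ are the averages of $\varepsilon,\varepsilon\zeta_1,\varepsilon\zeta_2$. The last eigenvector is

$$\Big(O_P(n^{-1/2}),\ -\frac{\sqrt\mu\,\beta s_2}{\mu-\beta^2},\ 1\Big)+O_P(1/n),$$

so $f^{(2)}=f^{(3)}-(e-cs_2)\zeta_2+O_P(1/n)$. Truncation is inactive with probability tending to one. Let $e'$ be the average of $\varepsilon\zeta_2$ on the validation fold. The mean validation loss of $f^{(3)}$ minus that of $f^{(2)}$ is

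$$(e^2-2ee')-(c^2s_2^2-2cs_2e')+O_P(n^{-3/2}).\tag{21}$$

Consider the following conditions on the $3J$ fold averages of $\zeta_1,\zeta_2,\varepsilon\zeta_2$:

- $cs_2^2>2s_1^2$ on every $\mathbf z_j$;
- $cs_2^2<2s_1^2$ on $\mathbf z^{\rm tot}$;
- the quadratic part of (21), summed over $j\le J'$, is positive.

They define an open cone. The cone is nonempty, since it contains the point whose averages on fold $j$ are $(a,\theta_j,b\theta_j)$, for small $a>0$ and large $b$. After multiplication by $\sqrt n$, the fold averages converge to a nondegenerate Gaussian vector. They therefore lie in a fixed closed ball inside the cone with probability bounded away from zero. On this event the remainders in (20) and (21) do not affect the signs, except with probability $o(1)$.

Every $\mathbf z_j$ then gives $f^{(2)}$ at $\lambda=\mu$, and gives $f^{(3)}$ at all smaller grid values. At larger grid values at most the first component is kept. The estimator is then $O_P(n^{-1/2})$, and its validation loss is $2+o_P(1)$ rather than $1+o_P(1)$. Hence $\hat\lambda=\mu$.

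On $\mathbf z^{\rm tot}$, however, the middle eigenvalue is below $\mu$. So $\hat f=O_P(n^{-1/2})$, and its error tends to one.

*Part ii).* Let $x$ be uniform on an orthonormal basis $e_1,e_2,e_3$. Let $y=1$ at $e_1$, and let $y$ be a uniform sign at the other two points. With $q$ components, the estimator predicts the average output at the $q$ most frequent points and zero elsewhere. Consider the conditions:

- $e_1$ is strictly the rarest point in $\mathbf z^{\rm tot}$;
- in every $\mathbf z_j$, one of $e_2,e_3$ is strictly the rarest point;
- at both $e_2$ and $e_3$, the sums of the outputs over $\mathbf z_j$ and over $\mathbf z_j^{\rm v}$ have opposite signs, for every $j$.

These define an open cone in the centered fold counts and the fold sums of the outputs. For small $a>0$ it contains the point with centered counts $(-2a,\,a+\theta_j,\,a-\theta_j)$ and both output sums equal to $\theta_j$. By the central limit theorem, its probability is bounded away from zero.

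On this event $q=2$ has smaller validation loss than $q=3$, so at most two components are selected. The retrained estimator vanishes at $e_1$, and its error is at least $1/\sqrt3$. □

**Proof of Theorem 4.** We build a chain of rare points that carries one noisy output to many other inputs. Each training set $\mathbf z_j$ will lack one link, so the chain is complete only after retraining.

*Step 1: The distribution.* Choose $C_1\ge1$ and then $C_2\ge C_1$ so that

$$B_{\bar r}C_1^{-\bar r}\le\frac14,\qquad B_{\bar r}\Big(\frac{6J^2AC_1}{C_2}\Big)^{\bar r}\le\frac1{2\sqrt{J+1}}.\tag{22}$$

Put $\alpha^2=C_2n\lambda_0$. With orthonormal vectors $u_0,\dots,u_J,e_1,\dots,e_d$ and the linear kernel, define

$$p_0=\sqrt{\frac{C_1n\lambda_0}{64J}}\;u_0,\qquad p_1=\alpha u_1,\qquad p_l=\alpha(u_l-u_{l-1})\quad(2\le l\le J),$$

$$q_i=\alpha(u_J+\sqrt d\,e_i)\quad(1\le i\le d).$$

Give each of these points mass $1/n$, and put the remaining mass at the origin. The output is a uniform sign at $p_0$ and $p_1$, and zero elsewhere. Thus $f_\rho=0$.

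For small $c$ and large $n$, the bounds $d\le cn$ and $d\le c/(n\lambda_0)$ ensure that this is a probability measure on the unit ball. The operator $T$ has rank $d+J+1$ and norm at most $6d\alpha^2/n$. Hence

$$\lambda^s\mathcal N(\lambda)\le(d+J+1)(6C_2d\lambda_0)^s\le1$$

for small $c$, because $d\le c\lambda_0^{-s/(1+s)}$. So $D_s=1$.

*Step 2: The event.* We require the following:

- $p_0$ occurs exactly $64$ times in each fold, always with output $1$;
- for $1\le l\le J$, the point $p_l$ occurs exactly once, in fold $l$, and $p_1$ has output $1$;
- at least $d/8$ of the points $q_i$ do not occur.

By the Poisson limit theorem, the probability of the first two conditions tends to a positive constant depending only on $J$. Given them, each $q_i$ is absent with probability

$$\Big(1-\frac1{n-J-1}\Big)^{n-65J}\ge\frac14.$$

The fraction of absent points thus has conditional mean at least $1/4$, so the third condition has conditional probability at least $1/8$.

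*Step 3: The selected parameter.* The set $\mathbf z_j$ lacks $p_j$. Therefore the span of $u_0,\dots,u_{j-1}$ is invariant under its empirical operator and contains $g_{\mathbf z_j}$. It follows that $f_{\mathbf z_j,\lambda}$ vanishes at every $q_i$, for every $\lambda$. In particular $E(\mathbf z_j,\lambda)^2\le4(J+1)/n$.

The empirical eigenvalue in the direction $u_0$ is $\sigma_0=C_1\lambda_0$, and the prediction at $p_0$ is $\sigma_0G_\lambda(\sigma_0)$. At $\lambda=\lambda_0$ this is within $1/4$ of one, by (22). The point $p_j$ contributes at most $9$ to the loss, so the total loss on each fold is at most $64/16+9=13$.

For $\lambda>2A\sigma_0$, the prediction at $p_0$ has modulus at most $1/2$, and the loss on each fold is at least $64/4=16$. Consequently $\hat\lambda\le2AC_1\lambda_0$.

*Step 4: The retrained estimator.* Let $S$ be the empirical operator of $\mathbf z^{\rm tot}$, and let $O$ be the set of indices of the observed points $q_i$. The space $\mathcal V$ spanned by $u_1,\dots,u_J$ and the $e_i$ with $i\in O$ is invariant under $S$. For $f\in\mathcal V$ put

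$$\mathcal Q=\sum_{l=1}^Jf(p_l)^2+\sum_{i\in O}f(q_i)^2\le n\langle f,Sf\rangle.$$

Telescoping gives $\langle f,u_l\rangle^2\le J\mathcal Q/\alpha^2$. Also $\sqrt d\,\langle f,e_i\rangle=f(q_i)/\alpha-\langle f,u_J\rangle$. Thus

$$\|f\|^2\le(J^2+2J+2)\,\mathcal Q/\alpha^2\le3J^2\mathcal Q/\alpha^2,$$

and $S\succeq C_2\lambda_0/(3J^2)$ on $\mathcal V$.

The function

$$f_*=\frac1\alpha\Big(u_1+\dots+u_J-\frac1{\sqrt d}\sum_{i\in O}e_i\Big)$$

interpolates the outputs at all observed points of $\mathcal V$, and $\|f_*\|\le\sqrt{J+1}/\alpha$. The component of $f_{\mathbf z^{\rm tot},\hat\lambda}$ in $\mathcal V$ is $G_{\hat\lambda}(S)Sf_*$. By (22) and Step 3, it lies within $1/(2\alpha)$ of $f_*$. Therefore, for $i\notin O$,

$$f_{\mathbf z^{\rm tot},\hat\lambda}(q_i)=\alpha\,\langle f_{\mathbf z^{\rm tot},\hat\lambda},u_J\rangle\ge\frac12.$$

These points have total mass at least $d/(8n)$, and truncation preserves the inequality. Hence $\|\hat f-f_\rho\|_\rho^2\ge d/(32n)$. □
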